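# Near-Optimal Algorithms for Hasse Diagrams of Lattices with Unit-Cost Operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Generalized iPred algorithm finds the Hasse diagram of a lattice with $n$ elements and width $w$ in time $O(nw)$, plus sorting. It needs an injective join-homomorphism into a distributive lattice, and it charges unit cost for this map and for the operations of both lattices. Under the same assumptions, we give a deterministic algorithm that runs in time $O(n\sqrt w\,\log^{3/2}n)$, sorting included. This is worst-case optimal up to the logarithmic factor, as the diagram can have $\Omega(n\sqrt w)$ edges. When a topological sort is given but the homomorphism is not, we show that the unit-cost complexity is $\Theta(nw)$.

**Keywords:** Lattices, Hasse diagrams, iPred, width, group testing

## 1 Introduction

Finite lattices organize the results of many forms of data analysis. The closed attribute sets of formal concept analysis (FCA) [8] form a lattice, and so do the partitions used to describe database dependencies. A list of the elements is often not enough. To draw the lattice, or to extract a basis of association rules from it, one needs the immediate predecessors of each element, that is, the *Hasse diagram*.

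Some algorithms for this task start from a generating family and have a cost that depends on its size; see Nourine and Raynaud [14] or Kaibel and Pfetsch [10]. Others start from the list of the $n$ elements and have a cost governed by the width $w$. The Border algorithm of Valtchev, Missaoui and Lebrun [15] and the iPred algorithm of Baixeries, Szathmary, Valtchev and Godin [1] are of this second kind.

The closest work to ours is that of Balcázar and Tîrnăucă [2], who carried both of these algorithms over to arbitrary lattices. With unit-cost operations, and leaving aside an initial sort, their Border algorithm takes time $O(nw^2)$. Their main theorem justifies an iPred algorithm with time $O(nw)$, provided that an injective join-homomorphism $f$ into a distributive lattice is available. We know of no better published bound in this model.

Two related lines of work do not supply one. Daskalakis et al. [5] identify a poset of width $w$ with $\Theta(n(w+\log n))$ comparisons, and their efficient algorithm takes total time $O(nw^2\log(n/w))$. Munro, Sandlund and Sinnamon [13] represent any lattice in $O(n^{3/2})$ words, but they take the Hasse diagram as input.

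There is room for improvement, because $nw$ can be quadratic in $n$ while the diagram of a lattice has only $O(n^{3/2})$ edges [3]. We determine, up to a logarithmic factor, how much of this gap can be closed in the unit-cost model, which is recalled in Section 2.

In Section 3 we show that, given the sort, time $O(nw)$ can be reached without any homomorphism. We also show that the operations of the lattice alone allow nothing faster.

Section 4 contains our main result. With $f$ available, the diagram can be found deterministically, from an unsorted list and without knowing $w$, in time
$$O\bigl(n\log n+n\min\{w,\ \sqrt w\,\log^{3/2}n\}\bigr).$$
This improves on iPred whenever $w$ grows faster than $\log^3 n$, and it is $O(n^{3/2}\log^{3/2}n)$ for every lattice. The exponent $1/2$ of $w$ is best possible. The gain comes from using the iPred condition as a *group test*, which answers one question about a whole set of elements in constant time. Section 5 discusses the scope of these results.

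## 2 Preliminaries

All structures are finite; see [6] for background. Throughout, $\mathcal L$ is a lattice with $n\ge2$ elements, top $\top$ and bottom $\bot$. Its *width* $w$ is the largest size of an antichain, and $\lambda=\lceil\log_2 n\rceil$. By Dilworth's theorem, every subset of $\mathcal L$ can be partitioned into at most $w$ chains.

We write ${\uparrow}x=\{y\mid y\ge x\}$ and ${\downarrow}x=\{y\mid y\le x\}$. If $x<z$ with nothing in between, we write $x\prec z$. Then $x$ is a *lower cover* of $z$, $z$ is an *upper cover* of $x$, and $(x,z)$ is a *Hasse edge*. A *reverse topological sort* lists the elements so that $z$ precedes $x$ whenever $x<z$.

If $x<z$, there is some $c$ with $x\le c\prec z$. We use this fact freely, together with the next one.

**Lemma 1.** *Let $c\prec z$ and $x\le z$. Then $x\le c$ if and only if $z\not\le x\vee c$.*

*Proof.* Since $c\le x\vee c\le z$, the join is either $c$ or $z$. It is $c$ exactly when $x\le c$. ∎

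Our cost model is that of [2]. The elements of $\mathcal L$ are given as a list and can index tables. Comparisons, joins and meets take constant time, as do the usual operations on indices and pointers.

In Section 4 we also have a distributive lattice $\mathcal D$ and an injective map $f:\mathcal L\to\mathcal D$ with $f(x\vee y)=f(x)\vee f(y)$. Evaluating $f$ takes constant time, and so does storing, comparing, joining or meeting elements of $\mathcal D$. The map $f$ need not preserve meets, but injectivity gives
$$x\le y\iff f(x)\le f(y).$$
Every lattice admits such a map, for instance $x\mapsto\{y\mid x\not\le y\}$ into its powerset. The assumption is that one of them is cheap to use.

## 3 Borders without Distributivity

Traverse $\mathcal L$ along a reverse topological sort. When $x$ is reached, call the earlier elements *seen*, and let the *border* $B$ be the set of minimal seen elements. It is an antichain, so $|B|\le w$. The next border is obtained by removing the elements above $x$ and adding $x$. The following property is from [2, 15].

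**Lemma 2.** *We have $x<x\vee b$ for all $b\in B$. If $x\prec z$, then some $b\in B$ satisfies $b\le z$, and $x\vee b=z$ for every such $b$.*

*Proof.* No seen element is below $x$, which gives the first claim. An upper cover $z$ of $x$ has been seen, so $b\le z$ for some $b\in B$. For any such $b$ we have $x<x\vee b\le z$. ∎

The difficulty is to discard the candidates $x\vee b$ that are not covers. For this we assign to each seen $y$ a representative $\rho(y)\in B$ with $\rho(y)\le y$.

**Definition 1.** A *witness list* for a seen element $z$ is a list $W[z]$ of seen elements below $z$ such that, for every seen $c\prec z$, some $y\in W[z]$ has $\rho(y)=\rho(c)$.

**Proposition 1.** *Let $x$ be the current element and $z>x$. Then $x\prec z$ if and only if $x\vee\rho(y)=z$ for all $y\in W[z]$.*

*Proof.* If $x\prec z$, apply Lemma 2 to $\rho(y)\le z$. Otherwise there is $c$ with $x<c\prec z$. It has been seen, so some $y\in W[z]$ has $\rho(y)=\rho(c)\le c$. Then $x\vee\rho(y)\le c<z$. ∎

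### 3.1 The Witness Border Algorithm

Two witnesses with the same representative will share a representative forever, so one of them can be deleted.

**Algorithm 1: The Witness Border Algorithm**

```
B = ∅
for x in L, along the sort:
    W[x] = empty list; all elements of B are unmarked
    for each distinct z in { x ∨ b | b ∈ B }:
        for y in W[z]:
            if x ∨ ρ(y) ≠ z: reject z and leave this scan
            else if ρ(y) is marked: delete y from W[z]
            else: mark ρ(y)
        if z was not rejected: output (x,z); append x to W[z]
    set ρ(y) = x for y = x and for all seen y with ρ(y) > x
    B = { b ∈ B | b is not above x } ∪ {x}
```

**Theorem 1.** *Given a reverse topological sort and unit-cost joins, Algorithm 1 computes the Hasse diagram of any lattice in time $O(nw)$.*

*Proof.* Comparisons can be simulated by joins. Within one step, $b$ can be marked only during the scan of $W[x\vee b]$. Hence a deleted witness leaves behind, in the same list, another one with the same representative. Equalities between representatives survive the update of $\rho$, and every new lower cover is appended. So the lists remain witness lists, and correctness follows from Lemma 2 and Proposition 1.

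Each scanned entry causes a rejection, a mark or a deletion. One step makes at most $w$ rejections, $w$ marks and $w$ insertions. Each deletion is charged to an insertion, so the scans cost $O(nw)$ in total.

To maintain $\rho$, keep the elements with a common representative in a group. Each element points to its group, and each group to its representative. A step merges some groups and adds $x$ to the result, or else creates a new group $\{x\}$ of rank $0$. We use union by rank. The members of the other groups are moved into a group of greatest rank, whose rank grows by one if there is a tie. Thus an element moves only when the rank of its group increases.

We claim that a group of rank $r$ contains $r+1$ groups that coexisted at some moment. This is trivial for $r=0$. Rank $r+1$ arises by merging two disjoint groups of rank $r$, each with its own such moment. At the later of these two moments, one of them contained $r+1$ groups and the other at least one. This proves the claim.

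Coexisting groups have distinct representatives in $B$, so all ranks are below $w$. Hence there are at most $nw$ moves. ∎

If the sort is not given, it can be computed in expected time $O(n(w+\log n))$ [5].

### 3.2 A Matching Lower Bound

To *stack* lattices is to identify the top of each with the bottom of the next. The result is a lattice, and its width is the largest of their widths.

**Proposition 2.** *Let $2\le w\le n-2$. Suppose that an algorithm finds the Hasse diagrams of $n$-element lattices of width at most $w$, with error probability at most $1/3$, and accesses the lattice only through comparisons, joins and meets. Then it performs $\Omega(nw)$ expected operations on some input, even if a reverse topological sort is supplied.*

*Proof.* Let $M_w$ consist of a top, a bottom and $w$ incomparable middle elements. Form $\mathcal L$ by stacking $t=\lfloor(n-1)/(w+1)\rfloor$ copies of $M_w$ and a chain that brings the size to $n$. Fix a sort.

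Take middle elements $a,b$ of one copy, with $b$ earlier than $a$. Adding the relation $a<b$ gives a lattice $\mathcal L_{ab}$ of width at most $w$. It admits the same sort and has a different diagram. Its operations differ from those of $\mathcal L$ only on the pair $\{a,b\}$.

For fixed random choices, the runs on $\mathcal L$ and $\mathcal L_{ab}$ coincide unless this pair is queried. So the run on $\mathcal L$ must query it with probability at least $1/3$. There are $t\binom w2=\Omega(nw)$ such pairs. ∎

## 4 Distributivity and Group Tests

From now on $f$ is available. For $Y\subseteq\mathcal L$, put $\mu(Y)=\bigwedge_{y\in Y}f(y)$, with $\mu(\emptyset)=f(\top)$. The second part of the next lemma is the computation behind the main theorem of [2], where $Y$ is a set of lower covers of $z$. We need it for arbitrary $Y$.

**Lemma 3.** *For $x,z\in\mathcal L$ and $Y\subseteq\mathcal L$:*

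1. *$f(x)\le\mu(Y)$ if and only if $x\le y$ for all $y\in Y$;*
2. *$f(z)\le f(x)\vee\mu(Y)$ if and only if $z\le x\vee y$ for all $y\in Y$.*

*Proof.* The empty case is trivial. Otherwise distributivity gives $f(x)\vee\mu(Y)=\bigwedge_{y\in Y}f(x\vee y)$. Both parts follow because $f$ is an order embedding. ∎

We organize these tests by binary splitting, as is usual in group testing. Number the elements of a set $K\subseteq\mathcal L$ consecutively from $0$. The *trie* of $Y\subseteq K$ is the binary tree of those dyadic subintervals of $[0,2^{\lceil\log_2|K|\rceil})$ that meet $Y$. A node $v$ represents a nonempty subset $Y_v$, and stores $|Y_v|$, $\bigvee Y_v$ and $\mu(Y_v)$.

The data of a node are computed from its children in constant time, and each branch has at most $\lambda+1$ nodes. So the trie of $K$ is built in time $O(|K|)$, and an insertion or deletion takes time $O(\log n)$. By copying the affected branch, we can keep the old version at the same cost [7].

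Lemma 3 decides in constant time whether $Y_v$ contains an element $y$ with a given property of either of the forms
$$\text{(P1)}\quad x\not\le y,\qquad\qquad\text{(P2)}\quad z\not\le x\vee y.$$
Hence the first such $y\in Y$ after a given position is found in time $O(\log n)$. We test the $O(\log n)$ nodes that cover the later positions, and descend from the first positive one. If there are $t$ such elements, we can list them all in time $O((1+t)\log n)$.

Our algorithm divides the lattice into subsets of the following kind.

**Definition 2.** A *piece* is a nonempty set $K\subseteq\mathcal L$ that is closed under joins and convex, meaning that $x\le y\le z$ with $x,z\in K$ implies $y\in K$.

A piece has a top, and its Hasse edges are those of $\mathcal L$ with both ends in it. When $K$ is understood, we write
$$U(x)=K\cap{\uparrow}x,\qquad u(x)=|U(x)|,\qquad d(x)=|K\cap{\downarrow}x|.$$

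Cutting a lattice along principal ideals, and moving between the parts by meets with their generators, is an idea from the block decompositions of [13]. That paper credits it to Talamo and Vocca, and we borrow its term *header*.

**Lemma 4.** *Let $K$ be a piece and $G\subseteq K$ a nonempty set of headers. Put two elements of $K$ in the same class if they lie below the same headers. Then every class is a piece. Every Hasse edge of $K$ between different classes has the form $(z\wedge g,z)$, with $z\in K$, $g\in G$ and $z\not\le g$. The classes and all these pairs are computed in time $O(|G||K|)$.*

*Proof.* Both ${\downarrow}g$ and its complement are convex and closed under joins, and intersections preserve these properties. If $x\prec z$ lie in different classes, some $g\in G$ has $x\le g$ and $z\not\le g$. Then $x\le z\wedge g<z$, so $x=z\wedge g$. Each header requires one pass over $K$. ∎

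It is enough to produce a superset of the Hasse edges, since the iPred test of [1, 2] removes the excess.

**Lemma 5.** *Let $K$ be a piece with a given reverse topological sort, and $E$ a list of pairs $(x,z)$ of elements of $K$ with $x<z$. Suppose that, whenever $z$ occurs as a second component, $E$ contains all Hasse edges $(c,z)$ of $K$. Then the Hasse edges in $E$ can be extracted in time $O(|K|+|E|)$.*

*Proof.* Bucket the pairs by first component and examine them along the sort. For each $z$, maintain $\mu(Y_z)$, where $Y_z$ is the set of first components accepted so far with $z$. Accept $(x,z)$ if $f(z)\le f(x)\vee\mu(Y_z)$.

By induction, when $(x,z)$ is first examined, $Y_z$ consists of the lower covers of $z$ in $K$ that precede $x$. By Lemmas 3 and 1, the pair is accepted exactly when $x$ is below none of them, that is, when $x\prec z$. Further copies of an accepted pair are rejected, as then $x\in Y_z$. ∎

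### 4.1 Sorting a Piece

**Proposition 3.** *For a piece $K$ of size $N$, one can compute in time $O(N\log n)$ a reverse topological sort and an upper cover $p(x)\in K$ of each $x\in K$ other than the top.*

*Proof.* We describe a recursive procedure. Its input is an element $h$ and the trie of a set $X\not\ni h$, where $X\cup\{h\}$ is a piece with top $h$. All tries use one fixed, arbitrary numbering of $K$. If $X$ is empty, we return the list $(h)$. Otherwise we set $c$ to any element of $X$ and visit the root. A visit to a node $v$ does the following:

- if $c\vee\bigvee X_v\ne h$, replace $c$ by this join and *accept* all of $X_v$;
- otherwise, if $f(h)\le f(c)\vee\mu(X_v)$, *reject* all of $X_v$;
- otherwise *expand* $v$, that is, visit its children in turn.

At a leaf one of the first two cases applies, so every element is accepted or rejected. The value of $c$ only grows and stays in $X$. For its final value, accepted elements satisfy $y\le c$, and rejected ones satisfy $c\vee y=h$. Hence the accepted set is $X_1=X\cap{\downarrow}c$, and $c$ is maximal in $X$. By convexity, $c\prec h$.

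Set $p(c)=h$ and $X_0=X\setminus X_1$. By Lemma 4, $X_0\cup\{h\}$ and $X_1$ are pieces, so we may recurse on $(h,X_0)$ and on $(c,X_1\setminus\{c\})$. No element of the first piece is below an element of the second. Concatenating their sorts in this order therefore gives a valid sort.

For the running time, we first show that an expanded node $v$ contains both accepted and rejected elements. If all were accepted, $c$ would reach $h$, because the first case failed at $v$. If all were rejected, $c$ would not change during the visit, and by Lemma 3 the second case would have applied at $v$.

So the tries of $X_0$ and $X_1$ are obtained by duplicating the expanded nodes and recomputing their data. Each accepted or rejected subtree is reused whole. With $e$ expanded nodes, this takes time $O(1+e)$ and increases the total number of nodes by $e$.

Nodes disappear only when some $c$ is deleted from its $X_1$. This happens $N-1$ times. Each deletion costs $O(\log n)$ and removes at most $\lambda+1$ nodes. No node is left at the end, so the values of $e$ sum to at most $N(\lambda+1)$. ∎

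The last count is the folklore analysis of trie merging, run backwards. The pointers $p$ form a spanning tree of the diagram of $K$, which lets us list the sets $U(x)$.

**Corollary 1.** *After $O(N\log n)$ preprocessing of a piece of size $N$, any $U(x)$ can be listed in time $O(u(x)\log n)$.*

*Proof.* For each $z$, number its children $\{c\mid p(c)=z\}$ and build their trie. The set $U(x)$ is closed under $p$, so it is a subtree containing the top, and we explore it from there. At $z\in U(x)$, Lemma 1 says that the children $c\ge x$ are those with $z\not\le x\vee c$. We list them using (P2). ∎

### 4.2 Sweeping a Piece

Suppose that $u(x)\le s$ throughout a piece of size $N$. Listing every $U(x)$ would cost $O(Ns\log n)$. We now replace the factor $N$ by $w$.

Number the piece from the bottom up, by reversing its sort, so that $x<y$ implies that $x$ comes before $y$. We build the trie $T[x]$ of $U(x)$ by deletions from an earlier trie, whose old version is kept. Meanwhile each processed element $r$ travels through $U(r)$ in search of its upper covers. It remembers the element $q(r)$ of largest $u$ that it has met, and skips everything above $q(r)$.

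**Algorithm 2: Sweep(K)**

```
preprocess K by Corollary 1; all lists Wait[x] are empty
for x in K, from the bottom up:
    if Wait[x] is empty:
        list U(x) by Corollary 1 and build T[x]
    else:
        choose r in Wait[x] with least u(r)
        T[x] = T[r] with every y such that x ≰ y deleted
    for r in Wait[x]:
        output (r,x)
        if q(r) is undefined or u(x) > u(q(r)): q(r) = x
        find the first y in T[r] after x such that q(r) ≰ y
        if y exists: add r to Wait[y]
    find the first y in T[x] after x
    if y exists: add x to Wait[y]
```

**Proposition 4.** *If $u(x)\le s$ for all $x$ in a piece $K$, then Sweep$(K)$ runs in time $O(ws\log n)$. It outputs only pairs $(r,x)$ with $r<x$, and these include all Hasse edges of $K$.*

*Proof.* Say that $r$ *visits* $x$ if it is put in $\mathrm{Wait}[x]$. This implies $r<x$, so $U(x)\subseteq U(r)$ and the tries are correct. The value $u(x)$ is read at the root of $T[x]$.

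An element of $U(r)\setminus\{r\}$ is skipped by $r$ only if it is strictly above some value of $q(r)$, which is itself strictly above $r$. So $r$ visits all its upper covers in $K$. This proves correctness. It also shows that $\mathrm{Wait}[x]$ contains all lower covers of $x$ in $K$ when $x$ is processed.

By (P1) and Corollary 1, each visit, deletion or listed element costs $O(\log n)$. To count them, partition $K$ into at most $w$ chains. This partition is used only in the analysis. Each chain has at most $s$ elements, so $|K|\le ws$, which pays for the preprocessing. Fix one chain $x_1<\dots<x_t$.

*Deletions and listings.* Building $T[x_1]$ lists or deletes at most $s$ elements. For $i>1$, some lower cover $c$ of $x_i$ satisfies $c\ge x_{i-1}$, and it belongs to $\mathrm{Wait}[x_i]$. The chosen $r$ therefore has $u(r)\le u(c)\le u(x_{i-1})$. So at most $u(x_{i-1})-u(x_i)$ elements are deleted. The total along the chain is at most $2s$.

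*Visits.* For $r$ other than the top, let $r^*$ be the earliest element that maximizes $u$ on $U(r)\setminus\{r\}$. Since $u$ is strictly decreasing along the order, $r^*$ covers $r$ and is visited. At that visit $q(r)$ becomes $r^*$, and it never changes again.

The elements visited earlier are not above $r^*$, because they come before it. The elements visited later are not above $r^*$, by the skipping rule. Thus, apart from $r^*$, all elements visited by $r$ lie in $U(r)\setminus(U(r^*)\cup\{r\})$. So $r$ makes at most $u(r)-u(r^*)$ visits.

For $i<t$ we have $u(x_i^*)\ge u(x_{i+1})$, so $x_i$ makes at most $u(x_i)-u(x_{i+1})$ visits. The element $x_t$ makes at most $u(x_t)$. The total along the chain is at most $s$.

Summing over the chains gives the bound. ∎

### 4.3 Choosing Headers

We want a few headers such that each class is either much smaller than $K$ or cheap to sweep. The first header will play the role of a centroid. We locate it with an order statistic in $\mathcal D$. Order statistics in lattices are a known notion; see Gerlach [9].

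**Lemma 6.** *In a piece $K$ of size $N$, one can find in time $O(N\log^2n)$ an element $h$ such that $d(h)>N/3$, and $d(c)\le2N/3$ for all $c\in K$ with $c<h$.*

*Proof.* Call $y\in K$ *large* if $d(y)\ge j$, where $j=\lfloor2N/3\rfloor+1$. The top of $K$ is large. Let $\Lambda$ be the set of large elements and $\sigma=\mu(\Lambda)$. The join of any $j$ distinct elements of $K$ is large, and every large element is above such a join. As $f$ preserves joins,
$$\sigma=\bigwedge_{A\subseteq K,\ |A|=j}\ \bigvee_{a\in A}f(a).$$

Feed the $N$ values $f(a)$ to Batcher's sorting network, which is generated and executed in $O(N\log^2N)$ steps [4, 11]. Let each comparator send $(\alpha,\beta)$ to $(\alpha\wedge\beta,\alpha\vee\beta)$. On inputs from $\{0,1\}$, the $j$th smallest output equals the displayed expression, since both vanish exactly when at least $j$ inputs do. A distributive lattice embeds in a power of $\{0,1\}$, so the same identity holds in $\mathcal D$. This computes $\sigma$.

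Apply Proposition 3, and let $y$ be the last element of the reverse topological sort with $\sigma\le f(y)$. All large elements satisfy this inequality. Hence $y$ exists, and no element strictly below $y$ is large. If $y$ is large, return $h=y$.

Otherwise, binary search on the path $y,p(y),p(p(y)),\dots$ finds $x$ and $z=p(x)$ with $y\le x\prec z$, where $z$ is large and $x$ is not. Each probe evaluates $d$ in time $O(N)$.

Since $\sigma\le f(y)\le f(x)$, we have $f(z)\not\le f(x)\vee\sigma$. By Lemma 3, some $c\in\Lambda$ satisfies $z\not\le x\vee c$. Then $x\le z\wedge(x\vee c)<z$, which forces
$$x=z\wedge(x\vee c)\ge z\wedge c.$$
It follows that $d(x)\ge d(z)+d(c)-N>N/3$. Nothing below $x$ is large, so we return $h=x$. ∎

**Proposition 5.** *Let $K$ be a piece of size $N\ge2$, and $k\ge1$ an integer. In time*
$$O\bigl(N(\log^2n+k+(w/k)\log n)\bigr)$$
*one can choose at most $2k$ headers such that every class $C$ satisfies one of the following:*

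1. *$|C|\le2N/3$;*
2. *$|C\cap{\uparrow}x|\le2N\lambda/k$ for all $x\in C$.*

*Proof.* If $N\le k$, take all of $K$ as headers, so that the classes are singletons. Assume $N>k$. The first header is the element $h$ of Lemma 6. Find its lower covers $c_1,\dots,c_t$ in $K$ by applying Lemma 5 to all pairs $(x,h)$ with $x\in K$ and $x<h$. They form an antichain, so $t\le w$. The other headers are chosen among them in two phases.

*First phase.* Keep a trie of a set $Z$, initially $\{x\in K\mid x<h\}$. For $i=1,\dots,t$, list $Z\cap{\downarrow}c_i$. By Lemma 1 these are the $y\in Z$ with $h\not\le c_i\vee y$, so (P2) applies. If the list has more than $N/k$ elements, make $c_i$ a header and delete them from $Z$. Otherwise store the list.

Fewer than $k$ headers are chosen. The deleted lists have total length at most $N$, and the stored ones at most $wN/k$. The phase takes time $O((N+wN/k)\log n)$.

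From now on, $Z$ denotes the final set. For $x\in Z$, the stored lists give the nonempty set $I(x)=\{i\mid x\le c_i\}$. Compute
$$a_i=|\{y\in Z\mid\min I(y)=i\}|,\qquad a(x)=\sum_{i\in I(x)}a_i,$$
and note that $\sum_i a_i\le N$. If $x\in Z$ and $x\le y<h$, then $y\in Z$ as well, and $\min I(y)\in I(x)$. Consequently
$$|{\uparrow}x\cap{\downarrow}h|\le1+a(x).\tag{1}$$

*Second phase.* Call $x\in Z$ *bad* if $a(x)>N\lambda/k$. Bad elements can exist only if $\lambda<k$. We cover them by the standard greedy rule [12]. While any remain, choose as a header the $c_i$ that lies above the most remaining bad elements, and discard those elements.

Suppose that $\beta$ bad elements remain, of which $\beta_i$ lie below $c_i$. Then $\sum_i a_i\beta_i$ is the sum of $a(x)$ over these elements, which exceeds $\beta N\lambda/k$. Hence some $\beta_i$ exceeds $\beta\lambda/k$. Since
$$n(1-\lambda/k)^k\le ne^{-\lambda}<1,$$
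the phase ends within $k$ rounds. Computing the weights and maintaining the counters $\beta_i$ costs $O(N+wN/k)$ in total. Choosing the maxima costs $O(Nk)$.

*The classes.* A class outside ${\downarrow}h$ has fewer than $2N/3$ elements. A class below a chosen $c_i$ has at most $d(c_i)\le2N/3$. The only other class consists of $h$ and elements of $Z$ that are not bad. By (1), each of its members has at most $1+N\lambda/k\le2N\lambda/k$ elements of the class above it, itself included. ∎

### 4.4 The Grouped iPred Algorithm

We recurse on the small classes and sweep the large one, if there is one.

**Algorithm 3: The Grouped iPred Algorithm, with parameter $k$**

```
Candidates(K):
    if |K| = 1: return
    choose headers G by Proposition 5
    output (z ∧ g, z) for all z in K and g in G with z ≰ g
    for each class C of K with respect to G:
        if |C| ≤ 2|K|/3: Candidates(C)
        else: Sweep(C)

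sort L by Proposition 3
E = all pairs output during Candidates(L)
extract the Hasse edges from E by Lemma 5
```

**Theorem 2.** *Let $\mathcal L$ be a lattice with $n$ elements and width $w$, and let $f$ be an injective join-homomorphism from $\mathcal L$ into a distributive lattice. Assume unit cost for $f$ and for comparisons, joins and meets in both lattices. Then the Hasse diagram of $\mathcal L$ can be computed deterministically in time*
$$O\bigl(n\log n+n\min\{w,\ \sqrt w\,\log^{3/2}n\}\bigr),$$
*and in particular in time $O(n\sqrt w\,\log^{3/2}n)$. Neither a sort nor the value of $w$ needs to be supplied.*

*Proof.* By induction, Candidates$(K)$ outputs only pairs $(x,z)$ with $x<z$, and these include all Hasse edges of $K$. Edges between classes are covered by Lemma 4. Edges inside a class are covered by the induction hypothesis or by Proposition 4. So Algorithm 3 is correct for every $k$, by Lemma 5.

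The recursion has depth $O(\log n)$, and the pieces at each depth are disjoint. By Proposition 5 and Lemma 4, the work outside the sweeps is
$$O\bigl(n\log^3n+nk\log n+n(w/k)\log^2n\bigr).\tag{2}$$

A class $C$ swept inside a piece of size $N$ has $|C|>2N/3$, so it satisfies the second alternative of Proposition 5. Proposition 4 applies to it with $s=2N\lambda/k\le3|C|\lambda/k$, and gives a cost of $O(|C|(w/k)\log^2n)$. Swept classes are pairwise disjoint, so their total cost is within (2). The final extraction is linear in $n+|E|$, and is therefore within (2) as well.

It follows that there is an absolute constant $\gamma$ such that Algorithm 3 ends within $\gamma nk\lambda$ steps whenever
$$k\ge\max\{\lambda^2,\sqrt{w\lambda}\}.$$

It remains to handle small widths and to choose $k$. First sort $\mathcal L$ by Proposition 3. Traverse it while maintaining the border $B$, and collect the pairs $(x,x\vee b)$ for $b\in B$. Abandon the traversal as soon as $|B|>\lambda^3$. This takes time $O(n\min\{w,\lambda^3\})$, which is within the claimed bound because $\min\{w,\lambda^3\}\le\sqrt w\,\lambda^{3/2}$. If the traversal finishes, Lemmas 2 and 5 give the diagram; this case is just iPred.

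Otherwise $w>\lambda^3$, so $\sqrt{w\lambda}>\lambda^2$. Run Algorithm 3 with $k=\lambda^2,2\lambda^2,4\lambda^2,\dots$, allowing each attempt $\gamma nk\lambda$ steps. Some attempt with $k<2\sqrt{w\lambda}$ finishes. The allowances form a geometric series with sum $O(n\sqrt w\,\lambda^{3/2})$. In this case $\sqrt w\,\lambda^{3/2}<w$, so the claimed bound holds again. ∎

The size of the output shows that only the logarithmic factor can be improved. The construction below stacks the classical incidence-geometry examples of lattices with many edges.

**Proposition 6.** *For all $n\ge2$ and $1\le w\le n$, some lattice with $n$ elements and width at most $w$ has $\Omega(n\sqrt w)$ Hasse edges.*

*Proof.* For $w<16$, take a chain. Otherwise, Bertrand's postulate gives a prime $q$ with $\sqrt w/4<q\le\sqrt w/2$. Order the $q^2$ points and the $q^2$ nonvertical lines of $\mathbb F_q^2$ by incidence, and add a top and a bottom. Two points lie on at most one line, so this is a lattice. Its $q^3$ incidences are Hasse edges.

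The incidence graph is regular and bipartite, so it has a perfect matching. The lattice is therefore covered by $q^2\le w$ chains. Stack $t=\lfloor(n-1)/(2q^2+1)\rfloor\ge1$ copies, and a chain that brings the size to $n$. The result has at least $tq^3=\Omega(nq)$ edges. ∎

## 5 Conclusions and Future Work

In the unit-cost model, the homomorphism of [2] is not needed for the bound obtained there: given a sort, the operations of the lattice alone have complexity $\Theta(nw)$. With the homomorphism, the worst-case complexity drops to between $\Omega(n\sqrt w)$ and $O(n\sqrt w\,\log^{3/2}n)$, sorting included.

For a specific representation, the actual costs of the operations must be taken into account. Algorithm 3 computes meets in $\mathcal L$ in one place, the pairs $(z\wedge g,z)$. The model of [2] provides these meets, although iPred does not use them. For concept intents ordered by reverse inclusion, each one is a closure computation. We therefore make no claim of a speedup on every formal context.

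We leave three questions open. Can the factor $\log^{3/2}n$ be removed, apart from an additive $n\log n$ term? Can the meets in $\mathcal L$ be avoided within the same deterministic time bound? Is there an algorithm whose running time is nearly linear in the actual number of Hasse edges?

## 6 Appendix

We illustrate Sweep on the lattice formed by the two chains
$$\bot\prec a_1\prec a_2\prec\top,\qquad\bot\prec b_1\prec b_2\prec b_3\prec\top.$$
The rows of the table follow the bottom-up numbering. The pairs output in the row of $x$ are $(r,x)$ for $r\in\mathrm{Wait}[x]$.

| $x$ | $\mathrm{Wait}[x]$ | source of $T[x]$ | deleted | $u(x)$ | $q(\bot)$ afterwards |
|---|---|---|---|---|---|
| $\bot$ | empty | Corollary 1 | none | 7 | undefined |
| $a_1$ | $\bot$ | $T[\bot]$ | $\bot,b_1,b_2,b_3$ | 3 | $a_1$ |
| $b_1$ | $\bot$ | $T[\bot]$ | $\bot,a_1,a_2$ | 4 | $b_1$ |
| $a_2$ | $a_1,\bot$ | $T[a_1]$ | $a_1$ | 2 | $b_1$ |
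| $b_2$ | $b_1$ | $T[b_1]$ | $b_1$ | 3 | $b_1$ |
| $b_3$ | $b_2$ | $T[b_2]$ | $b_2$ | 2 | $b_1$ |
| $\top$ | $a_2,b_3$ | $T[a_2]$ | $a_2$ | 1 | $b_1$ |

Here $\bot^*=b_1$. The element $\bot$ makes $u(\bot)-u(b_1)=3$ visits and skips $b_2$, $b_3$ and $\top$. Eight pairs are output. The only one that is not a Hasse edge is $(\bot,a_2)$, and Lemma 5 removes it.
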